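# Second-Best Incentive Design without Hypergradients: Exact Approximation Thresholds for Separable Monotone Costs in Convex Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system planner must pay for the incentives it issues, incentive design becomes a nonconvex Mathematical Program with Equilibrium Constraints, and hypergradient descent can stall at arbitrarily poor local minima. We determine how well this program can be solved in strongly convex potential games. The objective may be the average of any per-agent cost of action and incentive that is smooth, nondecreasing in both, convex in the action, and whose level curves meet both axes. Each such cost has a threshold function $s$, defined by areas under its level curves. If the optimal value is at most $c$, a restarted form of the social-gradient flow of Vasileiou, Zhang and Zhang attains $s(c)+\varepsilon$. It observes only actions, and its number of rounds does not depend on the number of agents. No planner can guarantee a value below $s(c)$ over this class of games with subexponentially many queries, even if each query reveals the hypergradient and the private costs near the queried point. With full knowledge of the game, the same task is NP-hard. For quadratic costs of nonnegative actions and incentives, the optimal approximation ratio is $1/\arctan(3/4)\approx1.554$.

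## I. Introduction

In incentive design, a system planner uses prices or subsidies to move the equilibrium of self-interested agents whose costs are private [2]. The resulting problem is a Mathematical Program with Equilibrium Constraints (MPEC) [3]. Its standard treatment is hypergradient descent, which needs the sensitivity of the equilibrium to the incentive, and hence information about those private costs. Vasileiou, Zhang and Zhang [1] showed that this information is unnecessary when the objective is a strongly convex function of the joint action alone. Their *social-gradient flow* moves the incentive along the gradient of the social cost and converges to the social optimum.

The difficulty returns once incentives are costly. The planner must then look for a *second-best* outcome, which trades the harm of the agents' actions against the cost of changing them. The objective acquires spurious local minima, and the social gradient need not be a descent direction. This raises the question of how much a planner loses by not knowing the game.

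Global guarantees for such problems usually rest on convexity, explicit or hidden. The global results for the bilevel methods in [4]–[6] assume convexity of the implicit upper-level objective. The network interventions in [7], [8] exploit linear-quadratic structure. Bhaskar et al. [9] induce a target flow from equilibrium observations. Roth, Ullman and Wu [10] optimize objectives that become convex when written in the followers' actions, which for pricing they obtain from homogeneous valuations. Without such structure, bilevel programs are intractable in general [11], and approximation results concern particular objectives, such as the logarithmic guarantee of uniform pricing [12]. We know of no published result that identifies the best attainable guarantee objective by objective.

This paper does so for strongly convex potential games and the separable monotone objectives of Assumption 2. First, we show that a restarted social-gradient flow attains an explicit threshold (Theorem 1). Second, we show that beating this threshold over the class of games takes exponentially many queries, even with hypergradients (Theorem 2). Third, we show that beating it is NP-hard for a fully informed planner (Theorem 3). For each of these objectives, information asymmetry therefore costs an efficient planner nothing in the worst case, unless P = NP.

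The form of the result, with one method optimal for a whole family of objectives, is modeled on Raghavendra's theorem for constraint satisfaction [13]. The upper bound uses cyclic monotonicity [14] and exponential weights [15]. Its area estimate is related to the inequalities of Brøndsted–Rockafellar [16] and Carlier [17]. The lower bounds adapt the symmetry-gap method [18] and Dobzinski and Vondrák's use of list-decodable codes [19].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $t_+=\max(t,0)$. For a finitely supported probability measure $\mu$ on the plane, $\mu(f)$ is the mean of $f$, $(\bar u_\mu,\bar v_\mu)$ is the barycenter, and $\operatorname{cov}\mu$ is the covariance of the two coordinates.

## II. Problem Formulation

Let $I$ be either $[0,1]$ or $[0,\infty)$. Each of $n$ agents selects an action $x_i$ from a compact interval $\mathcal X_i\subset I$, and $\mathcal X=\prod_i\mathcal X_i$. Under an incentive $p\in I^n$, agent $i$ minimizes $\ell_i(x)+p_ix_i$, where $\ell_i$ is private. One may read $x_i$ as a harmful activity, such as emissions or a shortfall in effort, and $p_i$ as the rate at which it is discouraged. Let $G_0=(\partial\ell_i/\partial x_i)_i$ be the pseudo-gradient.

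**Assumption 1.** $G_0=\nabla\Psi$ for a $C^1$, $m$-strongly convex potential $\Psi$ on $\mathcal X$. If $I=[0,1]$, set $R=1$. If $I=[0,\infty)$, the planner knows a number $R$ such that $\mathcal X\subset[0,R]^n$ and $G_0\ge-R$ componentwise.

The unique Nash equilibrium $x^*(p)$ is the minimizer in
$$W(p)=\min_{x\in\mathcal X}\ \Psi(x)+\langle p,x\rangle .$$
Given a cost $\varphi:I^2\to\mathbb R$, put $F(x,p)=\frac1n\sum_i\varphi(x_i,p_i)$. The planner's problem is
$$J^\star=\min_{p\in I^n}J(p),\qquad J(p)=F(x^*(p),p).\tag{1}$$

**Assumption 2.**

(i) The cost $\varphi$ is $C^1$, nondecreasing in each argument, and convex in $x$. The derivative $\partial_x\varphi$ is Lipschitz in $p$, uniformly for $x$ in bounded sets.

(ii) If $I=[0,\infty)$, then $\varphi$ is coercive. If $I=[0,1]$, then $\varphi(1,0)=\varphi(0,1)=\varphi(1,1)$.

Convexity in $p$ is not required. The bounded case describes payment for performance: the planner gains nothing if the agent does nothing or if the whole benefit is paid out. In both cases, every value of $\varphi$ is attained on both coordinate axes.

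**Lemma 1.** *Under Assumptions 1 and 2,*

*(i) $W$ is concave on $\mathbb R^n$, and $\nabla W=x^*$ is $\frac1m$-Lipschitz;*

*(ii) problem (1) has a minimizer in $[0,R]^n$.*

Appendix I contains the proof. Local methods carry no guarantee for (1). For instance, take $n=1$, $\varphi=x^2+p^2$, $\mathcal X=[0,1]$ and $\Psi=\frac m2(x-2)^2$. Then $p=0$ is a strict local minimum with $J(0)=1$, whereas $J(2m)=4m^2$.

We now define the threshold, which depends only on $\varphi$. For a level $h\in\varphi(I^2)$, let
$$A_h(u,v)=\operatorname{area}\{(x,p)\in I^2:\ x\ge u,\ p\ge v,\ \varphi(x,p)<h\}.$$
The set $\{\varphi<h\}$ is bounded, so $A_h$ is finite and continuous. A *type* $\tau=(h,\mu)$ consists of a level $h_\tau=h$ and a finitely supported probability measure $\mu$ on $I^2$. Set
$$c_\tau=\mu(\varphi),\qquad \Delta_\tau=A_h(\bar u_\mu,\bar v_\mu)+\operatorname{cov}\mu .$$
For $c>\varphi(0,0)$, the *threshold* is
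$$s(c)=\sup\{\mathbb E\,h_\tau:\ \mathbb E\,c_\tau\le c,\ \ \mathbb E\,\Delta_\tau\le0\},\tag{2}$$
where $\tau$ ranges over random types with finitely many values.

A type describes a group of agents whom the planner cannot tell apart. At the optimum, their actions and incentives have distribution $\mu$, but to the planner they appear to respond along the level curve $\{\varphi=h\}$. The constraint on $\Delta_\tau$ is what allows one convex potential to produce both behaviors.

The dual function of (2) is
$$C(\rho,\lambda)=\sup_\tau\ \{h_\tau-\rho c_\tau-\lambda\Delta_\tau\}.\tag{3}$$

**Lemma 2.** *Let Assumption 2 hold and $c>\varphi(0,0)$. The value of (2) is unchanged if both constraints are made strict. If $s(c)<\sup\varphi$, there are $\rho\ge0$ and $\lambda>0$ with $s(c)=\rho c+C(\rho,\lambda)$.*

This lemma is also proved in Appendix I. If $s(c)=\sup\varphi$, every incentive already has cost at most $s(c)$.

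## III. Restarted Social-Gradient Incentive Adaptation

For the objective $F$, the social-gradient flow of [1] reads $\dot p_i=\partial_x\varphi(x_i^*(p),p_i)$, up to a time scale. We run it for time $1/\lambda$, restart it, and learn where to restart.

Fix $\rho\ge0$, $\lambda>0$ and integers $K,N$. Put $\beta=1/(\lambda K)$ and $\eta=\sqrt{(\ln N)/N}$. For each agent the planner keeps a distribution $\mu_i$ on the grid $Z=\{0,R/N,\dots,R\}^2$, initially uniform.

Each of $N$ episodes starts from $p_{i,0}=\bar v_{\mu_i}$. For $t=0,\dots,K-1$, the planner issues $p_t$, observes an action $x_t\in\mathcal X$, and sets
$$p_{i,t+1}=p_{i,t}+\beta\,\partial_x\varphi(x_{i,t},p_{i,t}).\tag{4a}$$
At the end of the episode it multiplies $\mu_i$ by $e^{-\eta L_i}$ and renormalizes, where
$$L_i(u,v)=\rho\,\varphi(u,v)+\lambda\,(u-x_{i,0})(v-p_{i,K}).\tag{4b}$$
An agent's incentive thus depends only on that agent's own past actions.

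The observed actions need not be equilibria. Let $e_t=\frac1n\|x_t-x^*(p_t)\|_1$, and let the *tracking error* $\delta$ be the average over episodes of $e_0+\frac1K\sum_{t<K}e_t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $B$, depending only on $\varphi,R,\rho,\lambda$, such that for $K\ge B$ and $N\ge2$ the incentives generated by (4) stay in $I^n$, and the average $\bar F$ of $F(x_t,p_t)$ over all $NK$ rounds satisfies*
$$\bar F\le C(\rho,\lambda)+\rho J^\star+B\Big(\sqrt{\tfrac{\ln N}{N}}+\tfrac1{mK}+\delta\Big).\tag{5}$$
*In particular, let $c>\varphi(0,0)$ with $s(c)<\sup\varphi$, and take $\rho,\lambda$ from Lemma 2. If $J^\star\le c$ and equilibria are observed, then*
$$O\big((1+\tfrac1{m\varepsilon})\,\varepsilon^{-2}\ln\tfrac1\varepsilon\big)$$
*rounds suffice, independently of $n$, to make $\bar F\le s(c)+\varepsilon$. The best incentive issued satisfies the same bound.*

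*Remark.* Bound (5) makes no assumption on the agents' learning rule. The error $\delta$ is small if the planner lets play settle at each restart and play then tracks the slowly moving equilibrium; settling time is not counted in $\bar F$. No safe set is needed. If $c$ is unknown and equilibria are observed, trying an $\varepsilon$-grid of values of $c$ yields an incentive of cost at most $s(J^\star+\varepsilon)+\varepsilon$.

Two lemmas precede the proof. Lemma 3 compares the trajectory of one agent with a level curve of $\varphi$ and uses nothing about the game. Lemma 4 couples the agents through the potential and uses nothing about $\varphi$. Write $d_t=p_{t+1}-p_t$.

**Lemma 3.** *Fix an agent and an episode whose incentives lie in $I$, and omit the index $i$. Then*
$$\frac1K\sum_{t<K}\varphi(x_t,p_t)\le C(\rho,\lambda)+\mu(L)+\lambda\sum_{t<K}(x_t-x_0)\,d_t .$$

*Proof.* Let $(\bar u,\bar v)$ be the barycenter of $\mu$. Since $\partial_x\varphi\ge0$, we have $\bar v=p_0\le\dots\le p_K$. Choose the level $h=\varphi(\bar u,p_K)$ and define
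$$\xi(v)=\min\{u\in I:\ u\ge\bar u,\ \varphi(u,v)\ge h\}.$$
The minimum exists because $h$ is attained on the axis $p=0$. The function $\xi$ is nonincreasing and equals $\bar u$ for $v\ge p_K$. For $v\le p_K$ we have $\varphi(\bar u,v)\le h$, so $\varphi(\xi(v),v)=h$. Comparing an integral with its left Riemann sum gives
$$A_h(\bar u,\bar v)=\int_{p_0}^{p_K}(\xi(v)-\bar u)\,dv\le\sum_{t<K}(\xi(p_t)-\bar u)\,d_t .\tag{6}$$

Convexity in $x$ gives
$$h=\varphi(\xi(p_t),p_t)\ge\varphi(x_t,p_t)+\partial_x\varphi(x_t,p_t)\,(\xi(p_t)-x_t),$$
and $\partial_x\varphi(x_t,p_t)=\lambda Kd_t$ by (4a). Averaging over $t$,
$$\begin{aligned}
\frac1K\sum_t\varphi(x_t,p_t)&\le h+\lambda\sum_t(x_t-\xi(p_t))\,d_t\\
&\overset{(a)}{\le} h-\lambda A_h(\bar u,\bar v)+\lambda\sum_t(x_t-\bar u)\,d_t\\
&\overset{(b)}{\le} C(\rho,\lambda)+\rho\mu(\varphi)+\lambda\operatorname{cov}\mu+\lambda\sum_t(x_t-\bar u)\,d_t ,
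\end{aligned}$$
where $(a)$ is (6) and $(b)$ is (3) for the type $(h,\mu)$. Finally, $p_K-\bar v=\sum_td_t$, so
$$\mu(L)=\rho\mu(\varphi)+\lambda\operatorname{cov}\mu+\lambda(x_0-\bar u)\sum_td_t .$$
Substituting this identity proves the claim. ∎

**Lemma 4.** *Let $p^\circ\in[0,R]^n$ and $x^\circ=x^*(p^\circ)$. If $\|d_t\|_\infty\le\beta V$ throughout an episode, then*
$$\frac\lambda n\Big(\sum_{t<K}\langle x_t-x_0,d_t\rangle+\langle x^\circ-x_0,\,p^\circ-p_K\rangle\Big)\le\frac{\beta V^2}{2m}+\frac VK\sum_{t<K}e_t+\lambda Re_0 .$$

*Proof.* The expression in parentheses equals
$$\sum_t\langle x_t,d_t\rangle+\langle x_0,p_0-p^\circ\rangle+\langle x^\circ,p^\circ-p_K\rangle .$$
By Lemma 1(i),
$$\begin{aligned}
\langle x^*(p_t),d_t\rangle&\le W(p_{t+1})-W(p_t)+\|d_t\|^2/(2m),\\
\langle x^*(p_0),p_0-p^\circ\rangle&\le W(p_0)-W(p^\circ),\\
\langle x^\circ,p^\circ-p_K\rangle&\le W(p^\circ)-W(p_K).
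\end{aligned}$$
When these inequalities are added, the values of $W$ cancel and at most $nK\beta^2V^2/(2m)$ remains. Replacing $x^*(p_t)$ by $x_t$ adds at most $n\beta V\sum_te_t+nRe_0$. Multiply by $\lambda/n$ and use $\lambda\beta K=1$. ∎

*Proof of Theorem 1.* By Assumption 2 there is $M$ with $0\le\partial_x\varphi(x,p)\le M(1+p)$ for $x\le R$. If $I=[0,1]$, then $\varphi(\cdot,1)$ is constant, so we may also take $\partial_x\varphi\le M(1-p)$. For $K\ge M/\lambda$ the incentives therefore stay in $I$. Moreover $1+p_{i,t}\le(1+R)e^{M/\lambda}$, so Lemma 4 applies with $V=M(1+R)e^{M/\lambda}$.

Let $p^\circ$ be the minimizer from Lemma 1(ii). In each episode,
$$\frac1n\sum_iL_i(x_i^\circ,p_i^\circ)=\rho J^\star+\frac\lambda n\langle x^\circ-x_0,\,p^\circ-p_K\rangle .$$
Average Lemma 3 over the agents, and use this identity and Lemma 4. This gives
$$\begin{aligned}
\frac1K\sum_tF(x_t,p_t)\le{}& C(\rho,\lambda)+\rho J^\star+\frac1n\sum_i\big[\mu_i(L_i)-L_i(x_i^\circ,p_i^\circ)\big]\\
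&+\frac{\beta V^2}{2m}+\frac VK\sum_te_t+\lambda Re_0 .
\end{aligned}\tag{7}$$

On $[0,R]^2$, all the functions $L_i$ take values in an interval of length $B_0$ and are $B_0$-Lipschitz, for some $B_0$ depending only on $\varphi,R,\rho,\lambda$. For any sequence of such losses, exponential weights satisfies [15, Theorem 2.2]
$$\sum_{\text{episodes}}\mu_i(L_i)-\min_{z\in Z}\sum_{\text{episodes}}L_i(z)\le\frac{\ln|Z|}{\eta}+\frac{\eta NB_0^2}{8}.$$
Some point of $Z$ lies within $R/N$ of $(x_i^\circ,p_i^\circ)$. Hence the average over episodes of the bracket in (7) is at most $O(\sqrt{(\ln N)/N})$, which proves (5). The last statement follows from Lemma 2. ∎

## IV. Limits of Incentive Adaptation with Hypergradients or Full Information

This section gives the planner far more information. In a *local query*, the planner names either an action $x\in\mathcal X$, or an incentive $p\in\mathbb R^n$, in which case $x=x^*(p)$. It receives $x$ and the germs at $x$ of all the private costs. A local query thus reveals the hypergradient, and every higher derivative of the response map, wherever these exist.

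**Theorem 2.** *Let Assumption 2 hold, $c>\varphi(0,0)$ and $s'<s(c)$. There are $R,m,\alpha>0$ and an integer $n_0$ with the following property. For every multiple $n$ of $n_0$ and every randomized planner making at most $e^{\alpha n}$ local queries, some game satisfying Assumption 1 has $J^\star\le c$, while the planner's output $p\in I^n$ has $J(p)>s'$ with probability at least $1-2e^{-\alpha n}$.*

**Theorem 3.** *Under the same hypotheses and with the same $R,m$, every 3-CNF formula can be mapped to a game with polynomially many agents, satisfying Assumption 1, such that*

*(i) given the formula, the private costs and $G_0$ can be evaluated at rational points, to any number of bits, in polynomial time;*

*(ii) $J^\star\le c$ if the formula is satisfiable, and $J^\star>s'$ otherwise.*

*Distinguishing the two cases is therefore NP-hard under full information.*

*Remark.* The games in both theorems have $\ell_i=\Psi\in C^3$, so they also satisfy Assumption 1 of [1]. The constants $R$ and $m$ depend on $\varphi,c,s'$ but not on $n$. The threshold is exact over the whole class of games; a better guarantee may be possible for a fixed pair $(R,m)$.

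Both proofs use one construction, in three steps. It starts from a game in which every incentive is poor and then hides good incentives in it.

*Step 1: finitely many types.* By Lemma 2, some random type has $\mathbb Eh_\tau>s'$, $\mathbb Ec_\tau<c$ and $\mathbb E\Delta_\tau<0$. By continuity, we may take it to be uniform on a list $(h_j,\mu_j)$, $j=1,\dots,l$. We may also take each $\mu_j$ to be uniform on a list $(u_{ja},v_{ja})_{a\in\mathbb Z_k}$ of rational points in the interior of $I^2$, with $k$ prime. Let $(\bar u_j,\bar v_j)$ be the barycenter of $\mu_j$.

*Step 2: agents that follow level curves.* The function
$$\pi_j^0(u)=\min\{v\in I:\varphi(u,v)\ge h_j\}$$
is nonincreasing, bounded and of bounded support, and
$$\int_{u\ge\bar u_j}(\pi_j^0(u)-\bar v_j)_+\,du=A_{h_j}(\bar u_j,\bar v_j).$$
Raise it to $\max(\pi_j^0,\bar v_j)$ on $[0,\bar u_j]$, which does not change this integral. Then approximate it from above by a nonincreasing rational step function, and smooth each jump on a short interval to its right. We obtain a nonincreasing $C^2$ piecewise polynomial $\pi_j:I\to I$ with rational data, and a rational number $\hat A_j$, such that
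$$\varphi(u,\pi_j(u))\ge h_j\ \text{ on } I,\qquad \pi_j\ge\bar v_j\ \text{ on }[0,\bar u_j],\qquad \int_{u\ge\bar u_j}(\pi_j-\bar v_j)_+\le\hat A_j .\tag{8}$$
Since $\hat A_j$ can be arbitrarily close to $A_{h_j}(\bar u_j,\bar v_j)$, we may assume
$$\theta:=-\frac1{4l}\sum_j(\hat A_j+\operatorname{cov}\mu_j)>0 .$$
The function $\psi_j(u)=\hat A_j-\bar u_j\bar v_j-\int_{\bar u_j}^u\pi_j$ is convex. By (8),
$$\psi_j(u)+\bar v_ju\ge0\ \text{ on } I,\qquad \psi_j(\bar u_j)+\bar v_j\bar u_j=\hat A_j .\tag{9}$$

If $I=[0,\infty)$, choose an integer $R$ such that $\varphi(R/k,0)\ge\max_jh_j$ and $R/2$ exceeds every $u_{ja}$, $v_{ja}$ and $\pi_j(0)$. Otherwise $R=1$. Choose a rational $m\in(0,\frac12]$ so small that the points $(u_{ja},\,v_{ja}+m(R-u_{ja}))$ lie in $I^2$ and have average cost at most $c$.

*Step 3: hidden incentives.* Take $Q$ blocks, each consisting of $l$ groups of $k$ agents. Agents are indexed by $(b,j,a)$, their number is $n=Qlk$, and $\mathcal X=[0,R]^n$. Let $\bar x_{bj}$ be the mean action in group $(b,j)$, and put
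$$H(x)=k\sum_{b,j}\psi_j(\bar x_{bj}).$$
For a *key* $\sigma\in\mathbb Z_k^Q$, define
$$x^\sigma_{bja}=u_{j,a+\sigma_b},\qquad p^\sigma_{bja}=v_{j,a+\sigma_b},\qquad \Lambda_\sigma(x)=-\langle p^\sigma,x\rangle-2\theta n .$$
Let $\bar p_{bja}=\bar v_j$. We say that $x$ *detects* $\sigma$ if $\langle\bar p-p^\sigma,x\rangle\ge\theta n$.

Define $\operatorname{smax}(y_0,y_1,\dots)$ as the unique $t$ with
$$\sum_i(y_i-t+\theta n)_+^4=(\theta n)^4 .\tag{10}$$
Its epigraph is a sublevel set of a convex function, so $\operatorname{smax}$ is convex. By the implicit function theorem it is $C^3$, and its gradient is a probability vector. Since $t\ge\max_iy_i$, an argument lying at least $\theta n$ below another can be deleted. Also $\operatorname{smax}(y_0)=y_0$.

For a set $\Sigma$ of keys, give every agent the cost
$$\Psi_\Sigma(x)=\operatorname{smax}\big(H(x),(\Lambda_\sigma(x))_{\sigma\in\Sigma}\big)+\tfrac m2\|x-R\mathbf 1\|^2 .$$
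This function is $C^3$ and $m$-strongly convex. If $I=[0,\infty)$, its partial derivatives are at least $-R/2-mR\ge-R$. Hence Assumption 1 holds.

**Lemma 5.** *The games $\Psi_\Sigma$ have the following properties.*

*(i) If $\Sigma'$ is the set of keys in $\Sigma$ detected by $x$, then $\Psi_\Sigma=\Psi_{\Sigma'}$ near $x$.*

*(ii) If $\Sigma=\emptyset$, then $J(p)>s'$ for every $p\in I^n$.*

*(iii) If $\sigma\in\Sigma$ and $x^\sigma$ detects no other key in $\Sigma$, then $J^\star\le c$.*

*Proof. Claim (i).* By (9), $H(x)\ge-\langle\bar p,x\rangle$. If $x$ does not detect $\sigma$, it follows that $\Lambda_\sigma<H-\theta n$ at $x$, and hence near $x$. So $\Lambda_\sigma$ can be deleted.

*Claim (ii).* Let $x=x^*(p)$ and fix a group $(b,j)$. It suffices to show that the average cost of this group is at least $h_j$. If $I=[0,\infty)$ and some member plays $R$, then monotonicity and Jensen's inequality bound the average below by $\varphi(R/k,0)\ge h_j$.

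In the remaining cases, consider a member $i$ of the group. If $x_i<R$, the equilibrium condition gives
$$p_i\ge-\partial_i\Psi_\emptyset(x)=\pi_j(\bar x_{bj})+m(R-x_i)\ge\pi_j(\bar x_{bj}).$$
If $x_i=R$, then $I=[0,1]$ and $\varphi(x_i,\cdot)$ is constant. Either way, $\varphi(x_i,p_i)\ge\varphi(x_i,\pi_j(\bar x_{bj}))$. By Jensen's inequality and (8), the average cost is at least $\varphi(\bar x_{bj},\pi_j(\bar x_{bj}))\ge h_j$.

*Claim (iii).* By (9),
$$H(x^\sigma)+\langle p^\sigma,x^\sigma\rangle=\frac nl\sum_j(\hat A_j+\operatorname{cov}\mu_j)=-4\theta n,$$
so $\Lambda_\sigma(x^\sigma)=H(x^\sigma)+2\theta n$. Together with (i), this shows that $\Psi_\Sigma=\Lambda_\sigma+\frac m2\|\cdot-R\mathbf 1\|^2$ near $x^\sigma$. Thus $x^\sigma$ is the response to the incentive $p^\sigma+m(R\mathbf 1-x^\sigma)$. By the choice of $m$, this incentive lies in $I^n$ and has cost at most $c$. ∎

*Proof of Theorem 2.* Let $n_0=lk$, and draw $\sigma$ uniformly. For fixed $x\in\mathcal X$, the quantity $\langle\bar p-p^\sigma,x\rangle$ is a sum of $Q$ independent centered terms, each bounded in absolute value by $lkR^2$. By Hoeffding's inequality, $x$ detects $\sigma$ with probability at most
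$$\exp\big(-\theta^2Q/(2R^4)\big)=e^{-2\alpha n},\qquad \alpha=\theta^2/(4R^4lk).$$

Fix the planner's randomness and run it on $\Psi_\emptyset$. Its queries and the response to its output determine at most $2e^{\alpha n}$ actions, which do not depend on $\sigma$. With probability at least $1-2e^{-\alpha n}$, none of them detects $\sigma$. In that event, Lemma 5(i) shows that $\Psi_{\{\sigma\}}$ and $\Psi_\emptyset$ agree near each of these actions. The equilibrium condition is local, so the planner sees the same answers in both games and its output has the same cost.

That cost exceeds $s'$ by Lemma 5(ii), while $\Psi_{\{\sigma\}}$ has $J^\star\le c$ by Lemma 5(iii). Averaging over the planner's randomness yields a key for which the stated probability bound holds. ∎

The next proof uses the list-decoding theorem of Guruswami and Sudan [20]. Given a set $S\subset\mathbb F_q^2$ and a number $t>\sqrt{\nu|S|}$, all polynomials of degree less than $\nu$ whose graphs contain at least $t$ points of $S$ can be listed in time polynomial in $q$.

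*Proof of Theorem 3.* Let the formula have $\nu$ variables, and let $q$ be the least power of $k$ exceeding $16R^8\nu/\theta^4$. Identify $\mathbb F_q$ with a coordinate space over $\mathbb Z_k$, equipped with its dot product. Index the blocks by $(\omega,y,z)\in\mathbb F_q\times\mathbb F_q\times\mathbb Z_k$.

An assignment is the coefficient vector of a polynomial $f$ over $\mathbb F_q$ of degree less than $\nu$. Give it the key
$$\sigma(f)_{\omega,y,z}=y\cdot f(\omega)+z .$$
The game is $\Psi_\Sigma$, where $\Sigma$ consists of the keys of satisfying assignments.

Call the $n/q$ agents sharing an index $\omega$ a *section*. On a section with $f(\omega)=g$, the vectors $\bar p-p^{\sigma(f)}$ and $x^{\sigma(f)}$ depend only on $g$. Denote them by $\zeta_g$ and $\chi_g$. If $g\ne g'$ and $(y,z)$ is uniform, the pair $(y\cdot g+z,\ y\cdot g'+z)$ is uniform on $\mathbb Z_k^2$. Hence
$$\langle\zeta_g,\zeta_{g'}\rangle=\langle\zeta_g,\chi_{g'}\rangle=0\qquad(g\ne g').\tag{11}$$
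For $x\in\mathcal X$ with sections $x_\omega$, put $w_{\omega g}=\frac qn\langle\zeta_g,x_\omega\rangle$. Then $x$ detects $\sigma(f)$ exactly when $\sum_\omega w_{\omega,f(\omega)}\ge\theta q$. Both $\|\zeta_g\|^2$ and $\|x_\omega\|^2$ are at most $R^2n/q$, so Bessel's inequality gives
$$\sum_gw_{\omega g}^2\le R^4 .\tag{12}$$

*Claim (i).* Let $S=\{(\omega,g):w_{\omega g}\ge\theta/2\}$. By (12), $|S|\le4R^4q/\theta^2$ and every weight is at most $R^2$. The graph of a detected $f$ therefore contains at least $\theta q/(2R^2)$ points of $S$. By the choice of $q$, this number exceeds $\sqrt{\nu|S|}$.

So we can list all detected assignments in polynomial time and retain those satisfying the formula. By Lemma 5(i), only these enter $\Psi_\Sigma$ near $x$. We solve (10) by bisection and obtain the gradient by implicit differentiation. The latter step is stable, because the $t$-derivative of the left side of (10) has magnitude at least $4(\theta n)^3$ at the root.

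*Claim (ii).* If the formula is unsatisfiable, apply Lemma 5(ii). Otherwise let $f$ be satisfying and $x=x^{\sigma(f)}$. Any other polynomial $f'$ agrees with $f$ at fewer than $\nu$ points. By (11), and since $\theta\le R^2$,
$$\sum_\omega w_{\omega,f'(\omega)}\le\nu R^2<\theta q .$$
Thus $x$ detects no other key in $\Sigma$, and Lemma 5(iii) applies. ∎

## V. Examples

This section evaluates the threshold for three families of objectives. The calculations are in Appendix II.

### A. Quadratic Intervention Costs

Let $I=[0,\infty)$ and $\varphi=x^2+p^2$, so that incentives have a quadratic cost as in [7]. Then
$$s(c)=\frac{c}{\arctan(3/4)}\approx1.554\,c .\tag{13}$$
The multipliers $\rho=1/\arctan(3/4)$ and $\lambda=2\rho$ work for every $c$. Iteration (4) therefore attains this ratio, up to the error in (5), without an estimate of the optimum. By Theorem 3, every smaller ratio is NP-hard to attain.

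### B. Pricing from Revealed Preferences

A seller with no production cost posts prices $\mathbf 1-p\in[0,1]^n$ for $n$ divisible goods. A buyer with an unknown, $C^1$, strongly concave valuation $U$ purchases the bundle $\mathbf 1-x\in[0,1]^n$. This is problem (1) with
$$\Psi(x)=-U(\mathbf 1-x)-\langle\mathbf 1,x\rangle,\qquad \varphi=1-(1-x)(1-p).$$
Let $g(t)=t(1-\ln t)$, an increasing bijection of $[0,1]$. If the optimal revenue per good is at least $r\in(0,1)$, the best revenue that can be guaranteed is
$$\varrho(r)=1-s(1-r)=\frac{1+3r}{4}\;g^{-1}\!\Big(\frac{4r}{1+3r}\Big).\tag{14}$$
For example, $\varrho(1/2)\approx0.274$. As $r\to0$, we have $\varrho(r)\sim r/\ln(1/r)$, a logarithmic loss as in [12]. For homogeneous valuations, near-optimal prices can be found efficiently [10]. Formula (14) gives the exact loss for general strongly concave valuations.

### C. Power Costs

Let $I=[0,\infty)$ and $\varphi=x^a+p^b$ with $a,b\ge1$. If $1/a+1/b=1$, then $s(c)/c$ is a finite constant. Otherwise $s(c)=\infty$ for every $c>0$. An approximation ratio independent of $R$ is therefore attainable with subexponentially many queries exactly when the exponents are conjugate.

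## VI. Concluding Remarks

We have determined the approximability of second-best incentive design in strongly convex potential games, for each separable objective satisfying Assumption 2. The threshold is the value of a planar area problem, and a restarted social-gradient flow attains it. The two bounds meet because both are governed by the level curves of the planner's cost. These curves limit what any response can do to the flow, and agents who respond along them form the hard instances.

Two extensions remain open. First, our proofs need separability and monotone level curves, so they do not cover coupled social costs or social costs with an interior minimum. Second, Lemma 4 needs a potential, and we do not know the threshold of a general objective in strongly monotone games without one.

## References

[1] G. Vasileiou, L. Zhang, and S. Zhang, "Incentive design without hypergradients: A social-gradient method," 2026, arXiv:2604.11346.

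[2] L. J. Ratliff, R. Dong, S. Sekar, and T. Fiez, "A perspective on incentive design: Challenges and opportunities," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 2, 2019.

[3] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, 1996.

[4] B. Liu et al., "Inducing equilibria via incentives: Simultaneous design-and-play ensures global convergence," in *Proc. NeurIPS*, 2022.

[5] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," 2018, arXiv:1802.02246.

[6] J. Li, J. Yu, B. Liu, Z. Wang, and Y. M. Nie, "Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints," 2023, arXiv:2302.09734.

[7] A. Galeotti, B. Golub, and S. Goyal, "Targeting interventions in networks," *Econometrica*, vol. 88, 2020.

[8] C. Zhang, R. Parasnis, and S. Amin, "Network intervention by polling strategic agents," 2026, arXiv:2610.08347.

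[9] U. Bhaskar, K. Ligett, L. J. Schulman, and C. Swamy, "Achieving target equilibria in network routing games without knowing the latency functions," in *Proc. FOCS*, 2014.

[10] A. Roth, J. Ullman, and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," in *Proc. STOC*, 2016.

[11] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," 2024, arXiv:2407.12372.

[12] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *Proc. ACM EC*, 2008.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.

[14] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, 1966.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

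[17] G. Carlier, "Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport," *SIAM J. Optim.*, vol. 33, 2023.

[18] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, 2013.

[19] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," in *Proc. STOC*, 2012.

[20] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

## Appendix I. Proofs of Supporting Lemmas

### A. Proof of Lemma 1

*Claim (i).* As a minimum of affine functions, $W$ is concave, and $x^*(p)$ is a supergradient at $p$. Adding the optimality conditions at $p$ and $p'$ gives
$$m\|x^*(p)-x^*(p')\|^2\le\langle p'-p,\ x^*(p)-x^*(p')\rangle,$$
so $x^*$ is $\frac1m$-Lipschitz. A concave function with a continuous selection of supergradients is differentiable.

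*Claim (ii).* If $p_i>R$, then $G_{0,i}+p_i>0$ on $\mathcal X$, so agent $i$ plays the lower endpoint of $\mathcal X_i$. Lowering $p_i$ to $R$ preserves the equilibrium conditions and does not increase $F$. Hence it suffices to minimize the continuous function $J$ over the compact set $[0,R]^n$. ∎

### B. Proof of Lemma 2

The triples $(\mathbb Eh_\tau,\mathbb Ec_\tau,\mathbb E\Delta_\tau)$ form a convex set. Consider the type with level $\varphi(0,0)$ and $\mu$ uniform on $\{(t,0),(0,t)\}$. For small $t>0$ it has $c_\tau<c$ and $\Delta_\tau=-t^2/4<0$. Mixing a small amount of this type into any feasible random type proves the first claim.

The same type verifies Slater's condition. If $s(c)$ is finite, Lagrange duality therefore gives $\rho,\lambda\ge0$ with $s(c)=\rho c+C(\rho,\lambda)$. Suppose $\lambda=0$. Taking $\mu$ to be the point mass at the origin in (3) gives
$$s(c)\ge h+\rho\,(c-\varphi(0,0))\ge h$$
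for every level $h$. This contradicts $s(c)<\sup\varphi$. ∎

## Appendix II. Supplement on Examples

### A. Quadratic Intervention Costs

Let $P(u,v)=u^2+v^2+2A_1(u,v)$. Outside the unit disc, $P\ge1$. Inside it,
$$\nabla P=2\big(u+v-\sqrt{1-u^2},\ \ u+v-\sqrt{1-v^2}\big).$$
This map is monotone, so $P$ is convex on the quarter disc. The gradient vanishes at $u=v=t:=1/\sqrt5$, where
$$A_1(t,t)=\int_t^{2t}\sqrt{1-u^2}\,du-t^2=\tfrac12\big(\arctan2-\arctan\tfrac12\big)-t^2=\tfrac12\arctan\tfrac34-t^2 .$$
Hence $\min P=\arctan(3/4)$. For any type with level $h$ and barycenter $(\bar u,\bar v)$, scaling gives
$$c_\tau+2\Delta_\tau=\bar u^2+\bar v^2+2A_h(\bar u,\bar v)+\operatorname{Var}_\mu(u+v)\ge h\arctan\tfrac34 .$$
So $C(\rho,2\rho)\le0$ for $\rho=1/\arctan(3/4)$, and $s(c)\le\rho c$.

Conversely, put $d=\sqrt{A_1(t,t)}\approx0.349$, which is less than $t$. The type with $h=1$ and $\mu$ uniform on the two points $(t\pm d,\,t\mp d)$ has $\Delta_\tau=0$ and $c_\tau=\arctan(3/4)$. Its dilations prove (13).

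### B. Pricing from Revealed Preferences

Extend $g$ by the value $1$ on $[1,\infty)$. For a type with barycenter $(\bar u,\bar v)$, put
$$r_\tau=1-c_\tau,\qquad b_\tau=1-h_\tau,\qquad \kappa_\tau=(1-\bar u)(1-\bar v).$$
Integration gives $A_h(\bar u,\bar v)=\kappa_\tau-\kappa_\tau g(b_\tau/\kappa_\tau)$, read as $0$ if $\kappa_\tau=0$. Also $\operatorname{cov}\mu=r_\tau-\kappa_\tau$. Therefore
$$\Delta_\tau=r_\tau-\kappa_\tau\, g(b_\tau/\kappa_\tau).$$
Since $r_\tau\ge1-\bar u-\bar v$, we have $\kappa_\tau\le(1+r_\tau)^2/4\le(1+3r_\tau)/4$.

The function $(b,\kappa)\mapsto\kappa g(b/\kappa)$ is concave and nondecreasing in both arguments. For a feasible random type with $\hat r=\mathbb Er_\tau\ge r$, Jensen's inequality gives
$$\hat r\le\frac{1+3\hat r}{4}\,g\Big(\frac{4\,\mathbb Eb_\tau}{1+3\hat r}\Big).$$
Hence $\mathbb Eb_\tau$ is at least the right side of (14) at $\hat r$, which is increasing in $\hat r$.

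For equality, let $t=g^{-1}(4r/(1+3r))$. With probability $r$, take $\mu$ to be the point mass at the origin and $b_\tau=t$. Otherwise take $\mu$ uniform on $\{(1,0),(0,1)\}$ and $b_\tau=t/4$. Then $\mathbb Er_\tau=r$, $\mathbb E\Delta_\tau=0$ and $\mathbb Eb_\tau=t(1+3r)/4$.

### C. Power Costs

Put $\gamma=1/a+1/b$. The dilation $(u,v)\mapsto(t^{1/a}u,\,t^{1/b}v)$ multiplies $h_\tau$ and $c_\tau$ by $t$, and $\Delta_\tau$ by $t^\gamma$.

If $\gamma=1$, it follows that $s$ is homogeneous of degree one. By the inequalities of Young and Jensen,
$$-\operatorname{cov}\mu\le\bar u\bar v\le\varphi(\bar u,\bar v)\le c_\tau .$$
The function $\varphi+A_1$ has a positive minimum $\kappa$. By dilation,
$$\kappa h_\tau\le c_\tau+A_h(\bar u,\bar v)\le2c_\tau+\Delta_\tau ,$$
so $s(c)\le2c/\kappa$.

If $\gamma\ne1$, consider two types. The first has $h=0$ and $\mu$ uniform on $\{(1,0),(0,1)\}$, so $c_\tau=1$ and $\Delta_\tau=-1/4$. The second has $h=1$ and $\mu$ at the origin, so $c_\tau=0$ and $\Delta_\tau\le1$. Dilate them by $t_0,t_1$ and give them probabilities $w_0,w_1\le\frac12$. Assign the remaining probability to the type with $h=0$ and $\mu$ at the origin.

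This random type has value $w_1t_1$, and it is feasible when $w_0t_0=c$ and $4w_1t_1^\gamma=w_0t_0^\gamma$. For $\gamma>1$, fix $w_1=\frac12$ and let $t_0\to\infty$. For $\gamma<1$, fix $w_0=\frac12$ and let $t_1\to\infty$. In both cases $w_1t_1\to\infty$.
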